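# Finite-Sample Inference for Regional Regression with Unknown Spatial Covariance: A Universal Critical Value for Feasible GLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives finite-sample confidence sets for a generalized least squares (GLS) slope when the spatial covariance is unknown. After controls, either the treatment or the error must be centered Gaussian given the other, with covariance somewhere in a convex cone chosen by the researcher. The other variable is arbitrary. If the working covariance is fitted to the *arbitrary* variable by maximum likelihood over the cone, the critical value 2.57 gives a 5% test for every map and every cone. We find the worst-case rejection probability exactly. For closed cones of positive definite matrices whose dimension is below a fixed fraction of the sample size, a penalized fit restores the critical value 1.96. Under infill on regular maps in $\mathbb R^d$, one such procedure is asymptotically equivalent to GLS with the true covariance, for Matérn-type fields of unknown smoothness. This requires a treatment less than $d/2$ degrees smoother than the error, and a joint law absolutely continuous with respect to that of an independent pair.

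## 1. Introduction

Engh (2026) shows that GLS on increasingly fine regional averages can recover a slope even when treatment is endogenous in levels. The confidence interval in that paper needs Gaussian errors and a working covariance that is, up to scale, asymptotically right for every linear combination of regions. The researcher must find this matrix without looking at outcomes. Estimating its shape is left open, and a fixed domain may not even identify the shape.

This article shows that valid inference does not require an accurate covariance estimate. Take any convex cone of covariance matrices, such as those of all stationary fields averaged over counties. There are two ways to proceed.

1. Fit the covariance to the **treatment** by maximum likelihood. The GLS test is then valid for every treatment, provided the errors are centered Gaussian with covariance in the cone.
2. Fit the covariance to the **errors implied by the null hypothesis**, as in a restricted-likelihood score test. The test is then valid for every error surface, provided the treatment after controls is centered Gaussian with covariance in the cone.

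In either case, for $c>1$, the absolute GLS score statistic exceeds $c$ under the null with probability at most

$$\frac1\pi\arcsin\big(c\,e^{(1-c^2)/2}\big).\tag{1}$$

The bound holds at every sample size, on every partition, and with any number of covariance parameters. It cannot be improved for $c^2\ge2$. This is Proposition 1, our main result, which also corrects the interval based on an arbitrary working covariance.

The other results concern precision and confounding. Proposition 2 bounds the cost of a very large cone. Proposition 3 obtains normal critical values in finite samples for cones of moderate dimension. Proposition 4 extends coverage, asymptotically, to absolutely continuous confounding. Propositions 5 and 6 give conditions under which the second route loses no efficiency relative to knowing the covariance.

*Why should fitting one variable protect against dependence in the other?* Let $\phi_K$ be the $\mathcal N(0,K)$ density, and let $K$ maximize $\phi_K(v)$ over the cone. If $w\sim\mathcal N(0,\Sigma)$ with $\Sigma$ in the cone, then $K+s^2\Sigma$ was among the candidates. Hence, for every real $s$,

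$$\mathbb E\exp\Big(s\,v'K^{-1}w-\frac{s^2}2w'K^{-1}w\Big)=\frac{\mathbb E\,\phi_K(v-sw)}{\phi_K(v)}=\frac{\phi_{K+s^2\Sigma}(v)}{\phi_K(v)}\le1.$$

This is the basic inequality for self-normalized statistics in de la Peña, Klass, and Lai (2004). Here it follows from optimality of the fit, although $K$ may bear no resemblance to $\Sigma$.

*Related literature.* Preinerstorfer and Pötscher (2016) show that robust and feasible GLS tests can have size one. Pötscher and Preinerstorfer (2018) give conditions under which a critical value computed for the design at hand controls size. Müller and Watson (2022) obtain finite-sample coverage over spatial covariance mixtures that satisfy checkable eigenvalue conditions. The closest design-free result is the bound of Bakirov and Székely (2006), used by Ibragimov and Müller (2010). It corresponds to the cone of diagonal matrices, for which our first route becomes a $t$-test on the ratios $Y_R/X_R$. We know of no earlier bound for GLS that is uniform over cones and designs.

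Ding et al. (2026) develop the idea that either the regressor or the error can justify a standard error, with asymptotic results for least squares. Finite-sample tests for arbitrary outcomes are available when the treatment law is known (Candès et al. 2018) or a stationary series can be shifted (Harris 2020; Yuan and Shou 2024). In genetics, mixed-model statistics are known to average about one over the markers that define the fitted covariance (Yang et al. 2014), which is a first-moment counterpart of our second route. Clifford, Richardson, and Hémon (1989) use an approximate effective sample size for spatial correlations. Datta and Stein (2026) and Huang (2026) characterize when the slope is consistently estimable under infill.

## 2. Regional observations and assumptions

### 2.1 Model, controls, and contrasts

Let $T\subset\mathbb R^d$ be compact, with probability measure $\mu$. The fields are square integrable and satisfy

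$$Y(s)=\beta X(s)+W(s)'\gamma+\varepsilon(s).$$

We observe their averages $Y_n,X_n,W_n$ over a partition into $N=N_n$ regions of positive measure. All statements condition on the controls.

Put $p=N-\operatorname{rank}W_n\ge2$. Choose a $p\times N$ matrix $J$ with orthonormal rows and $JW_n=0$. The *contrasts* $y=JY_n$, $x=JX_n$, and $u=J\varepsilon_n$ satisfy $y=\beta x+u$. Assume $x\ne0$. For a positive definite $p\times p$ matrix $K$, define

$$Q_K=x'K^{-1}x,\qquad \widehat\beta_K=\frac{x'K^{-1}y}{Q_K},\qquad \mathrm{RSS}_K=(y-\widehat\beta_Kx)'K^{-1}(y-\widehat\beta_Kx).$$

With $K=JK_nJ'$, these are the information, slope, and residual sum of squares of the full GLS regression with working matrix $K_n$.

Fix $\alpha\in(0,0.3]$. Let $z$ be the $1-\alpha/2$ normal quantile, and let $c_\alpha>1$ be the value at which (1) equals $\alpha$. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The effective rank is $r(A)=\operatorname{tr}A/\lambda_{\max}(A)$.

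### 2.2 The covariance cone and two sources of randomness

The researcher chooses a set $\mathcal C$ of positive semidefinite $p\times p$ matrices using only geography and controls. It must contain a positive definite matrix and be closed under addition and nonnegative scaling. Stationary fields, isotropic fields, and variance-component models all give such cones.

The finite-sample coverage results require just one of the next two assumptions.

**Assumption 2.1 (Gaussian errors).** Given $X$, $u\sim\mathcal N(0,\Sigma)$ for an unknown $\Sigma\in\mathcal C$, which may depend on $X$. △

The treatment is unrestricted here. It may be binary, deterministic, or concentrated in a few regions.

**Assumption 2.2 (Gaussian treatment).** Given $\varepsilon$, $x\sim\mathcal N(0,G)$ for an unknown $G\in\mathcal C$, which may depend on $\varepsilon$. △

This describes as-good-as-random treatment with unknown spatial correlation. The errors need no moments, stationarity, or mixing.

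Normal critical values use one further condition, involving a penalty weight $\eta$.

**Regularity condition 2.3 (A cone of moderate dimension).** The cone is closed, its nonzero members are positive definite, and its linear span has dimension $k$. Also $\eta\ge(z^2+1)/2$ and $\eta k<p$. △

At the 5% level, $\eta=2.43$ suffices.

### 2.3 Local exogeneity

To allow confounding, let the control functions span nested finite-dimensional spaces $\mathcal W_n$, with union $\mathcal W$. Let $\mathbb G$ be a centered Gaussian law on $L^2(T,\mu)$ with Cameron–Martin space $\mathcal H$. We say that a field $V$ is *locally* $\mathbb G$ if:

- $\mathcal W\cap\mathcal H$ is dense in $\mathcal H$; and
- for some $f\in\mathcal W$, the law of $V-f$ is absolutely continuous with respect to $\mathbb G$.

For a pair of fields, use $\mathcal W\times\mathcal W$ in place of $\mathcal W$.

Under Engh's inference assumptions, the conditional error mean after controls belongs to $\mathcal H$ (Engh 2026, Appendix B.2). The Cameron–Martin theorem then gives the second requirement for $\varepsilon$ given $X$. Absolute continuity also permits non-Gaussian conditional laws. The first requirement is additional. For Matérn fields it is met by controlling for polynomials in location whose degree increases, however slowly.

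## 3. GLS estimation, results, and discussion

### 3.1 Two covariance fits and two confidence sets

For $v\ne0$, put $\ell_v(K)=\log\det K+v'K^{-1}v$. A *likelihood fit* to $v$ is a global minimizer of $\ell_v$ over the positive definite members of $\mathcal C$.

Under Regularity condition 2.3, let $\mathcal C^*$ be the dual cone within the span of $\mathcal C$, for the trace inner product, and put

$$\psi(K)=\int_{\mathcal C^*}e^{-\langle K,Z\rangle}\,dZ.$$

A *penalized fit* to $v$ is any stationary point of $\ell_v+\eta\log\psi$ in the relative interior of $\mathcal C$. If the cone consists of the nonnegative combinations $\sum_j\theta_jK_j$ of $k$ linearly independent matrices, the penalty is $-\eta\sum_j\log\theta_j$ up to a constant. Chung et al. (2013) use this type of penalty to keep variance estimates away from zero. Fits are selected by a measurable rule that sees only $v$.

For any positive definite $K$, define the *effective number of regions*

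$$p_K(v)=\inf_{\Sigma\in\mathcal C}\ \frac{\log\det(I+K^{-1}\Sigma)}{1-v'(K+\Sigma)^{-1}v\,/\,v'K^{-1}v},\tag{2}$$

omitting zero denominators. For $v=x$, the denominator is the fraction of treatment information lost when $\Sigma$ is added to $K$. Thus $p_K(x)$ is small when a modest addition to the covariance can absorb much of the treatment.

The first confidence set is

$$\mathcal I(K,\bar p,c)=\widehat\beta_K\pm c\sqrt{\frac{\mathrm{RSS}_K}{(\bar p-c^2)\,Q_K}},\tag{3}$$

taken to be $\mathbb R$ if $\bar p\le c^2$. It is the usual GLS interval with the divisor $p-1$ replaced by $\bar p-c^2$.

For the second set, let $K_b$ be a fit to $y-bx$, and put

$$\mathcal S(c)=\Big\{b:\sqrt{Q_{K_b}}\,\big|\widehat\beta_{K_b}-b\big|\le c\Big\}.\tag{4}$$

Retain $b$ whenever no fit exists.

### 3.2 Five propositions

**Proposition 1 (A sharp universal bound).** Fix $v\ne0$ and a positive definite $K$. Let $w\sim\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal C$, and put

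$$\rho^2=\frac{(v'K^{-1}w)^2}{(v'K^{-1}v)(w'K^{-1}w)},\qquad 0/0=0.$$

(a) For every $c>1$,

$$\mathbb P\{p_K(v)\rho^2>c^2\}\le\frac1\pi\arcsin\big(c\,e^{(1-c^2)/2}\big).$$

(b) If $K$ is a likelihood fit to $v$, then $p_K(v)=v'K^{-1}v=p$. For $1<c^2<p$,

$$\mathbb P\{p\rho^2>c^2\}\le\frac1\pi\arcsin\left\{c\Big(\frac{p-c^2}{p-1}\Big)^{(p-1)/2}\right\}.\tag{5}$$

(c) Whenever $2\le c^2<p$, equality in (5) holds for some cone with two generators, some $v$ and likelihood fit, and some $\Sigma$ in the cone.

(d) Under Assumption 2.1, $\mathcal I(K,p_K(x),c_\alpha)$ has conditional coverage at least $1-\alpha$ for every $K$ chosen using $X$. Under Assumption 2.2, so does $\mathcal S(c_\alpha)$ with likelihood fits.

*Proof:* Appendix B.2.

The right side of (5) converges to (1) as $p\to\infty$. Hence $c_\alpha$ is the smallest critical value that works for all cones and sample sizes.

| Level $\alpha$ | Normal critical value | $c_\alpha$, rounded up |
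|---|---|---|
| 0.10 | 1.64 | 2.23 |
| 0.05 | 1.96 | 2.57 |
| 0.01 | 2.58 | 3.21 |

With a likelihood fit and the conventional value 1.96, the worst-case size is about 15.7%.

The optimization in (2) can be difficult, but any lower bound on $p_K(x)$ preserves coverage. The next result shows that the interval can remain informative with far more covariance parameters than observations.

**Proposition 2 (The cost of a large cone).**

(a) Let $\mathcal C$ be generated by $m$ matrices. Fix $K$, let $x\sim\mathcal N(0,G)$ for any $G\ne0$, and put $r=r(K^{-1}G)$. With probability at least $1-8/r-3/p^2$,

$$p_K(x)\ge\frac{r}{24\log(mp)}.$$

(b) Let $p\to\infty$, $m\ge p^5$, and $x\sim\mathcal N(0,I)$. There are cones generated by $I$ and $m$ other matrices for which the following holds with probability tending to one over $x$. Every interval with conditional coverage at least $1-\alpha$ throughout Assumption 2.1 satisfies

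$$\sup_\beta\ \mathbb E_{\beta,\Sigma=I}(\text{length}\mid x)\ge b_\alpha\sqrt{\log m}\,/\,\|x\|,$$

where $b_\alpha>0$ depends only on $\alpha$.

*Proof:* Appendix B.3.

Suppose $r$ is of order $p$ and $\log m=o(p)$. Part (a) says that (3) is longer than the usual interval by a factor of order at most $\sqrt{\log(mp)}$. Part (b) shows that no method can improve this order in general.

**Proposition 3 (Normal critical values in finite samples).** Maintain Regularity condition 2.3. A penalized fit to any $v\ne0$ exists. Every such fit satisfies $v'K^{-1}v=p-\eta k$ and, for $w\sim\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal C$,

$$\mathbb P\big\{(v'K^{-1}w)^2>z^2\,w'K^{-1}w\big\}\le\alpha.$$

Consequently, under Assumption 2.1, $\mathcal I(K,p-\eta k,z)$ has conditional coverage at least $1-\alpha$ when $K$ is a penalized fit to $x$. Under Assumption 2.2, so does $\mathcal S(z)$ with penalized fits.

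*Proof:* Appendix B.4.

Each covariance parameter thus costs $\eta$ degrees of freedom. No global optimization is needed.

**Proposition 4 (Coverage under local exogeneity).** Suppose a field, or a pair of fields, is locally $\mathbb G$. Along any sequence of partitions, the total variation distance between the law of its contrasts and their law under $\mathbb G$ tends to zero.

In particular, suppose that $\varepsilon$ given $X$ is locally $\mathbb G$, and that the contrast covariances under $\mathbb G$ lie in the chosen cones. Then each coverage statement made under Assumption 2.1 holds with $1-\alpha-o(1)$ in place of $1-\alpha$. The same is true for $X$ given $\varepsilon$ and Assumption 2.2.

*Proof:* Appendix B.5.

For efficiency, the benchmark is the known-covariance interval $\mathcal O(c)=\widehat\beta_\Sigma\pm c/\sqrt{Q_\Sigma}$. All matrices and tuning quantities below may depend on $n$.

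**Proposition 5 (Equivalence with known-covariance GLS).** Maintain Regularity condition 2.3, and let every nonzero member of $\mathcal C$ have condition number at most $\kappa$. Let $x\sim\mathcal N(0,G)$ and $u\sim\mathcal N(0,\Sigma)$ be independent, with nonzero $G,\Sigma\in\mathcal C$. Suppose

$$k\log(p\kappa)=o(\eta),\qquad \eta^5=O\{r(\Sigma^{-1}G)\}.\tag{6}$$

For every $\delta\in(0,z)$ and every selection of penalized fits,

$$\mathbb P\{\mathcal O(z-\delta)\subset\mathcal S(z)\subset\mathcal O(z+\delta)\}\longrightarrow1.\tag{7}$$

With a penalized fit to $x$, the interval $\mathcal I(K,p-\eta k,z)$ has length $O_p\big(\sqrt{\lambda_{\max}(G^{-1}\Sigma)/p}\,\big)$.

*Proof:* Appendix B.6.

The set $\mathcal S(z)$ therefore covers in finite samples for every error surface, and it matches known-covariance GLS when the errors follow the model. We do not claim this efficiency for (3).

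## 4. An infill procedure that requires no choice of kernel

We now construct a single cone from geography alone and verify (6) for a nonparametric class of fields.

**Regularity condition 4.1 (Regular maps).** The domain lies in $[0,1]^d$ and $\mu$ is normalized Lebesgue measure. Every region contains a ball of radius $h_n\to0$ and has diameter at most $Ch_n$, for a fixed $C$. △

The regions may have irregular boundaries, and the partitions need not be nested.

Write $\|\cdot\|_a$ for the norm of the Sobolev space $H^a(\mathbb R^d)$. Call a centered Gaussian law *Matérn-type with smoothness* $\nu>0$ if it has two properties.

1. Uniformly over $f\in L^2(T)$, extended by zero, $\operatorname{Var}\int_TfV\asymp\|f\|_{-\nu-d/2}^2$.
2. Its covariance kernel has the form $\sigma(s,t-s)$. For some $\varrho>0$, the function $\sigma$ is bounded and holomorphic on the union of the polydiscs centered at $(s,\zeta)\in[0,1]^d\times([-1,1]^d\setminus\{0\})$, with radius $\varrho$ in $s$ and $\varrho\|\zeta\|$ in $\zeta$.

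Every Matérn field qualifies, whatever its range and anisotropy, because its kernel is a scale mixture of Gaussian kernels. The class is closed under independent sums and under multiplication by a positive function analytic near $[-1,2]^d$. It therefore contains nonstationary fields.

Put $L=\lceil\log^2N\rceil$, and add all polynomials of degree at most $L$ to a fixed list of controls. For $j=1,\dots,L$, divide the shell $2^{-j}\le\|\zeta\|_\infty\le2^{1-j}$ into cubes of side $2^{-j}$. Consider the functions $f(s,\zeta)$ that vanish for $\|\zeta\|_\infty<2^{-L}$ and, on each cube, are polynomials of degree at most $L$ in each coordinate of $(s,\zeta)$.

Average $f(s,t-s)$ over pairs of regions, symmetrize, and pass to contrasts. Let $\mathcal L_n$ be the span of these matrices and $I$, and set

$$\mathcal C_n=\{K\in\mathcal L_n:\lambda_{\max}(K)\le e^L\lambda_{\min}(K)\},\qquad\eta=L^{2d+3}.$$

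Let $\mathcal I_n$ and $\mathcal S_n$ be the resulting sets from Proposition 3, which are defined for large $n$. These tuning sequences are chosen for a short proof and are not recommendations for a particular map.

**Proposition 6 (Adaptive infill inference).** Maintain Regularity condition 4.1.

(a) If $X$ given $\varepsilon$ has a law absolutely continuous with respect to a Matérn-type law, then $\liminf\mathbb P(\beta\in\mathcal S_n\mid\varepsilon)\ge1-\alpha$. The same holds for $\mathcal I_n$ with $X$ and $\varepsilon$ exchanged.

(b) Suppose the law of $(X,\varepsilon)$ is absolutely continuous with respect to a product of Matérn-type laws with $\nu_X<\nu_\varepsilon+d/2$. Compute $\mathcal O$ with the error covariance of that product law. Then $\mathcal S_n$ satisfies (7), and the lengths of $\mathcal O(z)$ and $\mathcal I_n$ tend to zero in probability. The added controls reduce $Q_\Sigma$ by a fraction tending to zero in probability.

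In both parts the fields may be shifted by fixed combinations of controls.

*Proof:* Appendix B.7.

The threshold $d/2$ is the one beyond which Datta and Stein (2026) rule out consistent estimation for Matérn pairs. Their consistency results allow more confounding than our inference result does.

## 5. Conclusion

When one of treatment and error is conditionally centered Gaussian with covariance in a convex cone, fitting that cone to the other variable calibrates GLS in finite samples. The estimated covariance need not be consistent. The exact worst-case size is the arcsine law (5). For cones of moderate dimension a penalty removes the inflation of the critical value, and under the infill conditions of Section 4 it delivers the precision of known-covariance GLS.

## References

Bakirov, N. K., and G. J. Székely. 2006. "Student's t-Test for Gaussian Scale Mixtures." *Journal of Mathematical Sciences* 139.

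Bogachev, V. I. 1998. *Gaussian Measures*. American Mathematical Society.

Candès, E., Y. Fan, L. Janson, and J. Lv. 2018. "Panning for Gold: 'Model-X' Knockoffs for High Dimensional Controlled Variable Selection." *Journal of the Royal Statistical Society B* 80.

Chung, Y., S. Rabe-Hesketh, V. Dorie, A. Gelman, and J. Liu. 2013. "A Nondegenerate Penalized Likelihood Estimator for Variance Parameters in Multilevel Models." *Psychometrika* 78.

Clifford, P., S. Richardson, and D. Hémon. 1989. "Assessing the Significance of the Correlation between Two Spatial Processes." *Biometrics* 45.

Craig, J. W. 1991. "A New, Simple and Exact Result for Calculating the Probability of Error for Two-Dimensional Signal Constellations." *IEEE MILCOM*.

Datta, A., and M. L. Stein. 2026. "Infill Consistent Estimability of the Regression Slope between Gaussian Random Fields under Spatial Confounding." arXiv:2506.09267.

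de la Peña, V. H., M. J. Klass, and T. L. Lai. 2004. "Self-Normalized Processes: Exponential Inequalities, Moment Bounds and Iterated Logarithm Laws." *Annals of Probability* 32.

Dereziński, M., R. Khanna, and M. W. Mahoney. 2020. "Improved Guarantees and a Multiple-Descent Curve for Column Subset Selection and the Nyström Method." *NeurIPS*.

Ding, P., L. Lei, Z. Zhang, and W. Zhou. 2026. "Two Routes to Validity: Nonstandard Standard Errors Are More Robust Than We Think." arXiv:2612.17969.

Engh, C. W. 2026. "Exploiting Locally Exogeneous Variation in Spatial Data: Linear Regression with Many Small Units Using InfillGLS." arXiv:2611.01854.

Faraut, J., and A. Korányi. 1994. *Analysis on Symmetric Cones*. Oxford University Press.

Harris, K. D. 2020. "A Shift Test for Independence in Generic Time Series." Preprint.

Huang, X. 2026. "The Spatial Confounding Endgame: Resolution, Roughness, and the Limits of Effect Estimation." arXiv:2611.38577.

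Ibragimov, R., and U. K. Müller. 2010. "t-Statistic Based Correlation and Heterogeneity Robust Inference." *Journal of Business & Economic Statistics* 28.

Müller, U. K., and M. W. Watson. 2022. "Spatial Correlation Robust Inference." *Econometrica* 90.

Pötscher, B. M., and D. Preinerstorfer. 2018. "Controlling the Size of Autocorrelation Robust Tests." *Journal of Econometrics* 207.

Preinerstorfer, D., and B. M. Pötscher. 2016. "On Size and Power of Heteroskedasticity and Autocorrelation Robust Tests." *Econometric Theory* 32.

Wallace, D. L. 1959. "Bounds on Normal Approximations to Student's and the Chi-Square Distributions." *Annals of Mathematical Statistics* 30.

Yang, J., N. A. Zaitlen, M. E. Goddard, P. M. Visscher, and A. L. Price. 2014. "Advantages and Pitfalls in the Application of Mixed-Model Association Methods." *Nature Genetics* 46.

Yuan, A. E., and W. Shou. 2024. "A Rigorous and Versatile Statistical Test for Correlations between Stationary Time Series." *PLOS Biology* 22.

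## Appendix A. Notation

| Symbol | Meaning | Defined in |
|---|---|---|
| $x,y,u,p$ | Contrasts and their dimension | Section 2.1 |
| $Q_K,\widehat\beta_K,\mathrm{RSS}_K$ | GLS information, slope, residual sum of squares | Section 2.1 |
| $z,c_\alpha$ | Normal and universal critical values | Section 2.1 |
| $\mathcal C,k,\eta$ | Cone, its dimension, penalty weight | Section 2.2 |
| $p_K(v)$ | Effective number of regions | (2) |
| $\mathcal I,\mathcal S$ | Feasible confidence sets | (3), (4) |
| $\tau,M,\xi,D,F,\Pi$ | Proof notation | Appendix B.1 |

## Appendix B. Proofs of the propositions

Throughout, $g$ denotes a standard normal vector and $g_0,g_1,\dots$ denote independent standard normal variables.

### B.1 The rejection probability and a determinant

For fixed $v,K$ and $w\sim\mathcal N(0,\Sigma)$, put

$$\tau=\frac{v'K^{-1}w}{\sqrt{w'K^{-1}w}},\qquad M=K^{-1/2}\Sigma K^{-1/2},\qquad\xi=M^{1/2}K^{-1/2}v.$$

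For $t\ge0$, put

$$D(t)=\det(I+tM),\qquad F(t)=v'K^{-1}v-v'(K+t\Sigma)^{-1}v=t\,\xi'(I+tM)^{-1}\xi.$$

Multiplying $\Sigma$ by a positive constant changes neither the law of $\tau$ nor membership in the cone.

**Lemma B.1.** Suppose $c>0$ and $\mathbb P(|\tau|>c)>0$. After rescaling $\Sigma$, there are $a_1,\dots,a_{p-1}\in[0,\|M\|]$ such that $\Pi(t)=\prod_j(1+a_jt)$ satisfies

$$\mathbb P(|\tau|>c)=\frac2\pi\int_0^{\pi/2}\Pi(1/\sin^2\vartheta)^{-1/2}\,d\vartheta,\tag{8}$$

$$(1-t)\Pi(t)=D(t)\{1-F(t)/c^2\},\tag{9}$$

$$\sum_ja_j=1+\operatorname{tr}M-\|\xi\|^2/c^2.\tag{10}$$

*Proof.* Write $w=K^{1/2}M^{1/2}g$. The event is $g'Ug>0$, where $U=\xi\xi'/c^2-M$. This matrix has at most one positive eigenvalue, and it has one because the event has positive probability. Rescale so that this eigenvalue is 1, and call the others $-a_j$. Since $U\succeq-M$, we have $a_j\le\|M\|$. Computing $\det(I-tU)$ and $\operatorname{tr}U$ gives (9) and (10).

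The probability equals $\mathbb P(g_0^2>\sum_ja_jg_j^2)$. Craig's (1991) formula states that

$$\mathbb P(g_0^2>s)=\frac2\pi\int_0^{\pi/2}e^{-s/(2\sin^2\vartheta)}\,d\vartheta\qquad(s\ge0).$$

Substituting $s=\sum_ja_jg_j^2$ and taking expectations gives (8). ∎

### B.2 The universal bound

*Proof of Proposition 1.*

*A lower bound on $D$.* In (a) we may assume $p_K(v)>0$. Rescale $v$ so that $v'K^{-1}v=p_K(v)$. Then $p_K(v)\rho^2=\tau^2$, and (2) gives $D(t)\ge e^{F(t)}$.

In (b), optimality over multiples of $K$ gives $v'K^{-1}v=p$, so $p\rho^2=\tau^2$. Moreover,

$$0\le\min_{s>0}\ell_v\{s(K+t\Sigma)\}-\ell_v(K)=\log D(t)+p\log\{1-F(t)/p\}.\tag{11}$$

This gives $\log D\ge F$ for every $\Sigma\in\mathcal C$, and hence $p_K(v)\ge p$. Taking $\Sigma=tK$ with $t\downarrow0$ in (2) gives equality.

Thus $D\ge\Psi(F)$, where $\Psi(f)=e^f$ in (a) and $\Psi(f)=(1-f/p)^{-p}$ in (b).

*The tail bound.* Put

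$$\Lambda=\max_{0\le f\le c^2}\Psi(f)(1-f/c^2).$$

The unique maximizer is $f_*=c^2-1$ in (a) and $f_*=p(c^2-1)/(p-1)$ in (b). It lies in $(0,c^2)$, so $\Lambda>1$. Substitution shows that $\Lambda^{-1/2}$ is the argument of the arcsine in each claim. Choose $a>1$ with

$$\Lambda=\frac{(1+a)^2}{4a}=\max_t\,(1-t)(1+at).$$

If the rejection probability is zero there is nothing to prove. Otherwise apply Lemma B.1. We have $F(0)=0$, and (9) gives $F(1)=c^2$. Hence $F(t_*)=f_*$ for some $t_*\in(0,1)$. By (9),

$$(1-t_*)\Pi(t_*)\ge\Lambda\ge(1-t_*)(1+at_*).$$

The polynomial $\{\Pi(t)-1\}/t$ has nonnegative coefficients, so it is nondecreasing. It follows that $\Pi(t)\ge1+at$ for all $t\ge1$. Only these values enter (8). Therefore

$$\mathbb P(|\tau|>c)\le\mathbb P(g_0^2>ag_1^2)=\frac2\pi\arctan a^{-1/2}=\frac1\pi\arcsin\Lambda^{-1/2}.$$

This proves (a) and (b).

*Sharpness.* Use $f_*$ and $a$ from (b), and now set $t_*=(a-1)/(2a)<1/2$. Define $\lambda$ and $\zeta$ by

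$$1+\lambda t_*=\frac{1-t_*}{1-f_*/c^2},\qquad1+\zeta t_*=(1+\lambda t_*)(1-f_*/p)=(1-t_*)c^2.$$

Since $c^2\ge2$, we have $0<\zeta<\lambda$. Also $p\ge3$. Take $K=I$,

$$\Sigma=\operatorname{diag}(a,\lambda,0,\dots,0),\qquad v=\sqrt p\,\big(0,\sqrt{1-\zeta/\lambda},\sqrt{\zeta/\lambda},0,\dots,0\big)',$$

and the cone generated by $I$ and $\Sigma$.

Here $1-F(t)/p=(1+\zeta t)/(1+\lambda t)$, so $F(t_*)=f_*$. The affine function $(1+\lambda t)\{1-F(t)/c^2\}$ agrees with $1-t$ at $0$ and $t_*$, and hence everywhere. Thus $\det(I-tU)=(1-t)(1+at)$, and the rejection probability equals the right side of (5).

It remains to show that $I$ is a likelihood fit. By the identity in (11), we need

$$h(t)=\log(1+at)-(p-1)\log(1+\lambda t)+p\log(1+\zeta t)\ge0\qquad(t\ge0).$$

For $t<1$,

$$h(t)=\log\{(1-t)(1+at)\}-\log\big[\Psi(F(t))\{1-F(t)/c^2\}\big].$$

Both logarithms attain their maximum $\log\Lambda$ at $t_*$. Hence $h(t_*)=h'(t_*)=0$. Since $h(0)=0$, Rolle's theorem gives another zero of $h'$ in $(0,t_*)$. Over its positive common denominator, $h'$ has a quadratic numerator with leading coefficient $2a\lambda\zeta>0$. So $h$ increases from zero, decreases to zero at $t_*$, and then increases. This proves (c).

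*Coverage.* Under Assumption 2.1, condition on $X$ and take $(v,w)=(x,u)$. Then

$$\rho^2=\frac{Q_K(\widehat\beta_K-\beta)^2}{Q_K(\widehat\beta_K-\beta)^2+\mathrm{RSS}_K},$$

so $\beta\in\mathcal I(K,\bar p,c)$ exactly when $\bar p\rho^2\le c^2$.

Under Assumption 2.2, condition on $\varepsilon$ and take $(v,w)=(u,x)$. The matrix $K_\beta$ is a function of $u$, and $\tau=\sqrt{Q_{K_\beta}}(\widehat\beta_{K_\beta}-\beta)$. Parts (a) and (b) now give (d). ∎

### B.3 Cones with many generators

*Proof of Proposition 2.* (a) Change coordinates so that $K=I$, and write each generator as a sum of $p$ matrices of rank at most one. Every $\Sigma\in\mathcal C$ is then $AA'$, where the columns of $A$ are multiples of $mp$ fixed vectors. For a subset $S$ of those vectors, let $P_S$ project onto their span, and put

$$\pi_S=\det(A_S'A_S)/\det(I+\Sigma).$$

The expansion $\det(I+t\Sigma)=\sum_St^{|S|}\det(A_S'A_S)$ shows that the $\pi_S$ sum to one and that

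$$\sum_S\pi_S|S|=\operatorname{tr}\{\Sigma(I+\Sigma)^{-1}\}\le\log\det(I+\Sigma).$$

The same expansion with the extra column $x$ gives $x'(I+\Sigma)^{-1}x=\sum_S\pi_S\|x-P_Sx\|^2$. This identity appears in Dereziński, Khanna, and Mahoney (2020). Hence

$$\|x\|^2-x'(I+\Sigma)^{-1}x\le\log\det(I+\Sigma)\,\max_{S\ne\emptyset}\frac{\|P_Sx\|^2}{|S|}.$$

Each $\|P_Sx\|^2$ is stochastically smaller than $\|G\|\chi^2_{|S|}$, and

$$\mathbb P\{\chi_j^2>12j\log(mp)\}\le2^{j/2}(mp)^{-3j}.$$

There are at most $(mp)^j$ subsets of size $j$. The maximum is therefore at most $12\|G\|\log(mp)$, except with probability at most $3/p^2$. By Chebyshev's inequality, $\|x\|^2\ge\operatorname{tr}G/2$ except with probability at most $8/r$. Substitute both bounds in (2).

(b) Draw $a_1,\dots,a_m$ independently from $\mathcal N(0,I)$, and use the generators $I$ and $a_ja_j'$. Put $e=x/\|x\|$, and retain the $a_j$ with $(a_j'e)^2>\log m$. With probability tending to one, their number $m_0$ is of order $\sqrt{m/\log m}$, so $p^2/m_0\to0$.

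Given $x$ and the retained indices, these vectors are independent with second-moment matrix $V=I+\theta ee'$, where $1+\theta\ge\log m$. They satisfy $\mathbb E\|V^{-1/2}a_j\|^4\le Cp^2$. Their average outer product $\widehat V$ lies in the cone, and

$$\mathbb E\|V^{-1/2}\widehat VV^{-1/2}-I\|_F^2\le Cp^2/m_0.$$

By Pinsker's inequality, whenever the following norm is at most $1/2$,

$$d_{\rm TV}\{\mathcal N(0,V),\mathcal N(0,\widehat V)\}\le\|V^{-1/2}\widehat VV^{-1/2}-I\|_F.\tag{12}$$

Fubini's theorem lets us fix the generators so that this distance tends to zero in probability over $x$.

Now $\mathcal N(0,V)$ is the mixture of $\mathcal N(\beta x,I)$ over $\beta\sim\mathcal N(0,\theta/\|x\|^2)$. Under this mixture a valid interval contains $\beta$ with probability at least $1-\alpha$. By (12), it contains zero with probability at least $1-\alpha-o(1)$. For some $b>0$ depending only on $\alpha$, we have $|\beta|\ge b\sqrt\theta/\|x\|$ with probability $1/2+\alpha$. The interval is therefore at least that long with probability at least $1/2-\alpha-o(1)$. This bounds its average expected length, and hence the supremum. ∎

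### B.4 The penalized fit

*Proof of Proposition 3.* The function $\psi$ is the Koszul–Vinberg characteristic function of the cone. It is finite and smooth on the relative interior, is homogeneous of degree $-k$, and diverges at the relative boundary (Faraut and Korányi 1994, Chapter I).

*Existence.* Write $K=sK_1$ with $\operatorname{tr}K_1=1$. The matrices $K_1\in\mathcal C$ form a compact set of positive definite matrices. The criterion is

$$(p-\eta k)\log s+v'K_1^{-1}v/s+\log\det K_1+\eta\log\psi(K_1).$$

It diverges as $s\to0$, as $s\to\infty$, and as $K_1$ approaches the boundary. An interior minimizer exists.

*The first-order condition.* Put

$$\chi(\Sigma)=\psi(K)^{-1}\int_{\mathcal C^*}\langle\Sigma,Z\rangle e^{-\langle K,Z\rangle}\,dZ.$$

At a stationary point, for every $\Sigma$ in the span of $\mathcal C$,

$$\operatorname{tr}(K^{-1}\Sigma)-v'K^{-1}\Sigma K^{-1}v=\eta\,\chi(\Sigma).\tag{13}$$

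Homogeneity gives $\chi(K)=k$, so $v'K^{-1}v=p-\eta k$.

Let $\Sigma\in\mathcal C$, $Z_0\in\mathcal C^*$, and $t\ge0$. Restricting the integral to $tZ_0+\mathcal C^*\subset\mathcal C^*$ gives

$$\{\chi(\Sigma)+t\langle\Sigma,Z_0\rangle\}e^{-t\langle K,Z_0\rangle}\le\chi(\Sigma).$$

Differentiating at zero gives $\langle\Sigma,Z_0\rangle\le\chi(\Sigma)\langle K,Z_0\rangle$. Taking $Z_0$ to be the projection of an arbitrary $ff'$ onto the span of $\mathcal C$ yields

$$\lambda_{\max}(K^{-1}\Sigma)\le\chi(\Sigma).\tag{14}$$

*The tail bound.* Apply Lemma B.1 with $c=z\ge1$, and put $a=\|M\|$. Equations (13) and (14) give $\operatorname{tr}M\ge\|\xi\|^2+\eta a$. Since $U\preceq\xi\xi'/z^2$ has eigenvalue 1, we also have $\|\xi\|^2\ge z^2$. By (10),

$$\sum_ja_j\ge1+\eta a+\|\xi\|^2(1-z^{-2})\ge z^2+\eta a.$$

Put $\nu=z^2/a+\eta$. As $a_j\le a$, concavity of the logarithm gives $\Pi(t)\ge(1+at)^\nu$. By (8) and Craig's formula,

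$$\mathbb P(|\tau|>z)\le\mathbb P\{\omega>\log(1+a)\},\qquad\omega=\log(1+g_0^2/\chi_\nu^2),$$

with $\chi^2_\nu$ independent of $g_0$.

We finish with an inequality of Wallace (1959), whose proof is short. Since $e^{-\omega}$ has the beta distribution with parameters $(\nu/2,1/2)$, the density of $\omega$ is proportional to

$$e^{-(\nu-1/2)\omega/2}\sinh(\omega/2)^{-1/2}.$$

Its ratio to the density of $g_0^2/(\nu-1/2)$ is proportional to $\{\omega/\sinh(\omega/2)\}^{1/2}$, which decreases. Thus $(\nu-1/2)\omega$ is stochastically smaller than $g_0^2$. Finally, $\eta\ge(z^2+1)/2$ gives

$$(\nu-\tfrac12)\log(1+a)\ge z^2\Big(\frac1a+\frac12\Big)\frac{2a}{2+a}=z^2.$$

Hence $\mathbb P(|\tau|>z)\le\alpha$. Coverage follows by conditioning as in Appendix B.2. ∎

### B.5 Why absolutely continuous confounding disappears

*Proof of Proposition 4.* The contrasts eventually annihilate the fixed shift $f$, so take $f=0$. Choose an orthonormal basis $(h_j)$ of $\mathcal H$ inside $\mathcal W$. Under $\mathbb G$, the field equals $\sum_jg_jh_j$ almost surely, where the $g_j$ are independent standard normal measurable functions of the field (Bogachev 1998, Theorem 3.5.1).

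Let $R$ be the density of the true law with respect to $\mathbb G$, and put $R_i=\mathbb E_{\mathbb G}(R\mid g_1,\dots,g_i)$. Martingale convergence gives $R_i\to R$ in $L^1(\mathbb G)$.

For fixed $i$ and large $n$, the contrasts annihilate $h_1,\dots,h_i$. They are then functions of $(g_j)_{j>i}$, so they have the same law under $R_i\mathbb G$ and $\mathbb G$. The distance in the proposition is therefore at most $\mathbb E_{\mathbb G}|R-R_i|$. Let $n\to\infty$ and then $i\to\infty$.

The argument for a pair is identical. The coverage claims follow because, given the conditioning field, each coverage event depends only on the contrasts of the other field. ∎

### B.6 Efficiency

*Proof of Proposition 5.* Write $r=r(\Sigma^{-1}G)\le p$. Condition (6) gives $\eta\to\infty$, $k=o(\eta)$, and $\eta k=o(p)$. Choose units so that $\|\Sigma\|=1$ and $\lambda_{\max}(\Sigma^{-1}G)=1$. For $|\vartheta|\le\pi/2$, put

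$$e=u\cos\vartheta+x\sin\vartheta,\qquad S=\operatorname{Cov}(e)=\Sigma\cos^2\vartheta+G\sin^2\vartheta\in\mathcal C.$$

Then $\kappa^{-2}I\preceq G\preceq S\preceq\Sigma\preceq I$.

If $\beta-b=\tan\vartheta$, then $e=(y-bx)\cos\vartheta$. By (13), multiplying a vector by $s$ multiplies its fits by $s^2$. The statistic in (4) is therefore the absolute value of $\tau=x'K^{-1}e/\sqrt{Q_K}$, with $K$ a fit to $e$.

*Step 1: uniform deviations.* Let $\Theta$ be the convex set of pairs $(\vartheta,K)$ with $K$ in the span of $\mathcal C$ and with eigenvalues in $[(4\kappa^3)^{-1},4\kappa^3]$. For a fixed pair define

$$A=S^{1/2}K^{-1}S^{1/2},\qquad B=A-I,\qquad\bar a=\max(1,\|A\|),$$

$$Z=\operatorname{tr}\{K^{-1}(S-K)\}-e'K^{-1}(S-K)K^{-1}e.$$

If $a_i$ are the eigenvalues of $A$, then $Z$ has the law of $\sum_i(a_i-1)(1-a_ig_i^2)$. Take $\lambda=1/(4\bar a)$. The inequality $\log(1+s)\ge s/(1+s)$ gives

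$$\log\mathbb Ee^{\lambda Z}\le-\lambda\sum_i\frac{(a_i-1)^2(1-2\lambda a_i)}{1+2\lambda a_i(a_i-1)}\le-\frac{\lambda\|B\|_F^2}{3\bar a}.$$

Thus $\{Z+\|B\|_F^2/(3\bar a)\}/(4\bar a)$ exceeds $s$ with probability at most $e^{-s}$. Also, for every Gaussian quadratic form $q$, the ratio $|q-\mathbb Eq|/\{1+\operatorname{sd}(q)\}$ exceeds $s$ with probability at most $Ce^{-s/C}$. Apply this to

$$e'S^{-1}e,\qquad x'K^{-1}x,\qquad x'K^{-1}e,\qquad x'(K^{-1}-\Sigma^{-1})u.$$

With probability tending to one, $\|x\|^2+\|u\|^2\le4p$. On that event all five ratios are Lipschitz on $\Theta$ with constant $(p\kappa)^C$, because every matrix and inverse involved has polynomially bounded norm. A net of mesh $(p\kappa)^{-C}$ has at most $(p\kappa)^{C'k}$ points.

Take $H=C''k\log(p\kappa)=o(\eta)$, with $C''$ a large constant. A union bound shows that, with probability tending to one,

$$Z+\frac{\|B\|_F^2}{3\bar a}\le4\bar aH,\qquad|q-\mathbb Eq|\le H\{1+\operatorname{sd}(q)\}\tag{15}$$

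throughout $\Theta$, for all four forms. The moments here are computed with $(\vartheta,K)$ held fixed. We work on this event.

*Step 2: every fit is close to $S$.* By (15), $p/2\le e'S^{-1}e\le2p$ for large $n$. Hence $p/(2\kappa^2)\le\|e\|^2\le2p$. A fit to $e$ satisfies $p/2\le e'K^{-1}e\le p$, so $\lambda_{\min}(K)\le4$ and $\lambda_{\max}(K)\ge1/(2\kappa^2)$. The bound on condition numbers places $(\vartheta,K)$ in $\Theta$.

Equations (13) and (14) give

$$Z=\eta\{\chi(S)-k\}\ge\eta(\bar a-1-k).$$

Since $8H\le\eta$ eventually, (15) implies $\eta\bar a/2+\|B\|_F^2/(3\bar a)\le2\eta k$. Therefore

$$\bar a\le4k,\qquad\|B\|_F^2\le24\eta k^2=o(\eta^3).\tag{16}$$

*Step 3: distant values of $b$ are rejected.* Put $\Gamma=S^{-1/2}GS^{-1/2}\preceq I$ and $r_\vartheta=\operatorname{tr}\Gamma$. Then $r\le r_\vartheta\le r/\cos^2\vartheta$. By (16) and (6),

$$|\operatorname{tr}(K^{-1}G)-r_\vartheta|\le\|B\|_F\sqrt{r_\vartheta}=o(r_\vartheta).$$

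The forms $x'K^{-1}x$ and $x'K^{-1}e$ have means $\operatorname{tr}(K^{-1}G)$ and $\sin\vartheta\operatorname{tr}(K^{-1}G)$.

For centered jointly Gaussian vectors, $\operatorname{Var}(V_1'V_2)\le2\operatorname{tr}\{\operatorname{Cov}(V_1)\operatorname{Cov}(V_2)\}$. Both standard deviations are thus at most $\sqrt2\|A\Gamma^{1/2}\|_F=O(\sqrt{r_\vartheta})$. By (15), uniformly over fits,

$$Q_K=\{1+o(1)\}r_\vartheta,\qquad\tau=\{1+o(1)\}\sqrt{r_\vartheta}\sin\vartheta+O(H).$$

Every $b$ with $|\sin\vartheta|>\eta/\sqrt r$ is therefore rejected.

With probability tending to one these values also lie outside $\mathcal O(z+\delta)$. Indeed, $Q_\Sigma/r\to1$ in probability, and $\sqrt{Q_\Sigma}(\widehat\beta_\Sigma-\beta)$ is standard normal.

*Step 4: nearby values of $b$.* If $|\sin\vartheta|\le\eta/\sqrt r$, then $r_\vartheta/r\to1$ uniformly. The form $x'(K^{-1}-\Sigma^{-1})u$ has mean zero. Adding and subtracting $S^{-1}$ bounds its standard deviation by

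$$\|G^{1/2}(K^{-1}-\Sigma^{-1})\Sigma^{1/2}\|_F\le\frac{\|B\|_F}{\cos\vartheta}+\sqrt r\tan^2\vartheta=o(\eta^{3/2}).$$

By (15) and (6), the form is $o(\eta^{5/2})=o(\sqrt r)$. Since $x'K^{-1}e=Q_K\sin\vartheta+x'K^{-1}u\cos\vartheta$, we obtain, uniformly,

$$\tau=\{1+o_p(1)\}\sqrt{Q_\Sigma}(\widehat\beta_\Sigma-b)+o_p(1).$$

This proves (7).

Finally, $\vartheta=\pi/2$ corresponds to a fit to $x$. Step 3 gives $\operatorname{tr}(K^{-1}G)=O_p(p)$, and $Q_K=p-\eta k$. Since $u$ is independent of $K$, Markov's inequality gives

$$\mathrm{RSS}_K\le u'K^{-1}u=O_p\{p\,\lambda_{\max}(G^{-1}\Sigma)\}.$$

Substitution in (3) proves the length bound. ∎

### B.7 Matérn-type fields on regular maps

*Proof of Proposition 6.* Write $h=h_n$, so $N\asymp h^{-d}$.

*Norms of regional step functions.* For $t\in\mathbb R^N$, put $f=\sum_Rt_R\mathbf 1_R/\mu(R)$. Then $\|f\|_0^2\asymp N\|t\|^2$. Under a Matérn-type law, the corresponding combination of regional averages has variance comparable to $\|f\|_{-\nu-d/2}^2$.

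In the inscribed ball of each region place a rescaled copy of one smooth nonnegative bump, multiplied by the value of $f$ there. The sum $\varphi$ satisfies $\int f\varphi\gtrsim\|f\|_0^2$ and $\|\varphi\|_a\lesssim h^{-a}\|f\|_0$. The latter bound follows from disjoint supports for integer $a$, and by interpolation otherwise. Hence

$$h^a\|f\|_0\lesssim\|f\|_{-a}\le\|f\|_0.\tag{17}$$

For $0<a\le b$, combine this with $\|f\|_{-a}\le\|f\|_0^{1-a/b}\|f\|_{-b}^{a/b}$ to get

$$\|f\|_{-b}\le\|f\|_{-a}\lesssim h^{a-b}\|f\|_{-b}.\tag{18}$$

By (17), the eigenvalues of each regional or contrast covariance lie between $N^{-C}$ and $N^C$.

*The cone.* The set $\mathcal C_n$ is a closed convex cone whose nonzero members are positive definite. It has $k=O(L^{2d+1})$ and $\log\kappa=L$. Thus $k\log(p\kappa)=o(\eta)$, and Regularity condition 2.3 holds eventually.

After rescaling any cube in the construction, the kernel is bounded and holomorphic on a fixed neighborhood of $[0,1]^{2d}$. Truncating its Chebyshev expansion gives uniform error $O(e^{-cL})$ for some $c>0$. The omitted set $\|t-s\|_\infty<2^{-L}$ contributes $O(N2^{-Ld})$ to an entry of the regional covariance.

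Every Matérn-type contrast covariance is therefore within $N^{-j}$ of $\mathcal L_n$, for every fixed $j$ and all large $n$. By the eigenvalue bounds, the approximating matrix belongs to $\mathcal C_n$. By (12), replacing the covariance by it changes the Gaussian law by $o(1)$ in total variation. The replacement moves the endpoints of $\mathcal O$ by $o_p(Q_\Sigma^{-1/2})$.

*The controls.* By property 1 and duality, $\mathcal H$ is the space of restrictions to $T$ of $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent quotient norm. Smooth functions are dense in it, and polynomials approximate smooth functions together with any finite number of derivatives. Thus polynomials are dense in $\mathcal H$. Propositions 3 and 4 now prove (a).

*The effective rank.* Let $G_n,\Sigma_n$ be the full regional covariances under the product law, and put $\Delta=\nu_X-\nu_\varepsilon$. By (18), the eigenvalues of $\Sigma_n^{-1}G_n$ lie between constant multiples of $1$ and $h^{2\Delta}$. If $0\le\Delta<d/2$, this gives

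$$r(\Sigma_n^{-1}G_n)\gtrsim Nh^{2\Delta}\asymp N^{1-2\Delta/d}.$$

If $\Delta<0$, put $b=\nu_\varepsilon+d/2$ and $j=\lceil b\rceil$. Cover $T$ by a grid of mesh $C'h$. Require $f$ to be orthogonal, on each grid cube, to the polynomials of degree below $j$. For large $C'$ this imposes at most $N/2$ linear constraints.

On the remaining subspace, the Poincaré inequality and duality give $\|f\|_{-j}\lesssim h^j\|f\|_0$. Interpolation gives $\|f\|_{-b}\lesssim h^b\|f\|_0$. By (17) and the min–max principle, at least $N/2$ eigenvalues have the maximal order $h^{2\Delta}$. Hence $r(\Sigma_n^{-1}G_n)\gtrsim N$.

In both cases the effective rank and the trace grow at least as a positive power of $N$. There are $O(L^d)$ controls. By interlacing, passing to contrasts does not increase the largest eigenvalue, and it reduces the trace by at most $O(L^d)$ times that eigenvalue. So (6) holds, and the trace changes by a vanishing fraction.

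With or without the added controls, Chebyshev's inequality shows that $Q_\Sigma$ is asymptotic to this trace. This proves the claim about information and shows that $\mathcal O(z)$ shrinks. Also

$$\lambda_{\max}(G^{-1}\Sigma)/p\lesssim N^{-1+2\max(\Delta,0)/d}\longrightarrow0.$$

Proposition 5 now proves (b) under the product law. Events whose probabilities tend to zero under that law have the same property under any fixed absolutely continuous law, which completes the proof. ∎
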